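\documentclass[conference]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{assumption}{Assumption}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\Co}{\mathop{\bf conv}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\hth}{\widehat{\theta}}
\newcommand{\hG}{\widehat{\Gamma}}
\DeclareMathOperator{\clip}{clip}

\begin{document}

\title{Minimax-Optimal Convex Methods for Constrained Linear Bandits at Every Constraint Sensitivity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Safe linear bandit algorithms must respect unknown constraints while they learn. For changing decision sets that are unions of convex sets, Afsharrad, Moradipari and Lall obtained regret $\tO(d^{3/2}\sqrt T/\gamma)$ with $2d$ convex programs per round, where $\gamma$ is the margin of a known safe action. This work gives a safe algorithm that solves polylogarithmically many convex programs per round and has regret $\tO(d\sqrt T/\gamma)$ in the worst case. The algorithm also improves on this rate, previously obtained by non-convex methods, in two ways. It replaces $1/\gamma$ by the sensitivity of the optimal reward to a tightening of the constraints, and it replaces one factor $\sqrt d$ by the complexity of the convex pieces. We prove that the resulting bound is minimax optimal, up to logarithmic factors, for every sensitivity profile.
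\end{abstract}

\section{Introduction}

A learner that operates a safety-critical system does not know exactly where its constraints lie, so it has to keep some distance from them. This distance is expensive in some systems and nearly free in others. Regret bounds for safe linear bandits typically charge the highest possible price for it, and computationally efficient methods pay an additional factor in the dimension.

In a linear bandit, the mean reward is an unknown linear function of an action in $\reals^d$. Optimistic algorithms have regret $\tO(d\sqrt T)$ but solve problems that can be NP-hard, while $\ell_1$ confidence sets and Thompson sampling are tractable and give $\tO(d^{3/2}\sqrt T)$ \cite{dani,ayps,ag13}. The same gap appears under stage-wise constraints. Given a safe action with margin $\gamma$, the non-convex algorithms OPLB \cite{oplb} and ROFUL \cite{roful} have regret $\tO(d\sqrt T/\gamma)$. The convex method of Afsharrad, Moradipari and Lall \cite[Theorem~3]{source} and the sampling methods of \cite{safelts,colts} have regret $\tO(d^{3/2}\sqrt T/\gamma)$. A lower bound of order $\max\{d\sqrt T,\gamma^{-2}\}$ is given in \cite{stagewise}.

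Sharper results exist in other settings. Gopalan \cite{gopalan} attains expected regret $O(d\sqrt T)$ by linear optimization, for a fixed decision set and no unknown constraints. For a fixed finite union of segments and independent noise, \cite{roful} obtains $\tO(\sqrt{dT}/\gamma^2)$. A known slack at the optimum is exploited in \cite{amani}. For tabular adversarial Markov decision processes, Zuo and Stradi \cite{zuo} show that the optimal dependence on $\gamma$ and the Slater margin $\rho\ge\gamma$ is $\sqrt T/\rho+1/(\gamma\rho)$. In the setting of \cite{source}, however, the safe action has zero cost, so that $\rho=\gamma$.

In this work, we determine the minimax regret as a function of the sensitivity of the problem, and we attain it by convex programming. Let $\phi(s)$ bound the reward that an omniscient agent loses when all thresholds are lowered by $s$. Suppose that each decision set has at most $n$ convex pieces of dimension at most $k$, and let $\kappa=\min\{d,k+1+\log n\}$. Up to logarithmic factors, the minimax regret is
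\[
\sum_{t=1}^T\psi\big(\sqrt{d\kappa/t}\big),
\]
where $\psi(s)=\min\{1,s+\phi(s)\}$ for $s<\sqrt{\gamma\rho}$ and $\psi(s)=1$ otherwise. One algorithm attains this rate without knowing $\phi$ or $\rho$. The rate is always $O(d\sqrt T/\gamma)$. If $\phi(s)\le\lambda s$, it is
\[
O\Big((1+\lambda)\sqrt{d\kappa T}+\frac{d\kappa}{\gamma\rho}\Big),
\]
so neither margin enters the leading term. These statements concern one constraint, as does Theorem~3 of \cite{source}. The dependence on the number of constraints is given below.

Several of our tools come from earlier work. Splitting the data into layers is due to Auer \cite{auer}; see also \cite{chu}, and \cite{flute} for its use in counting suboptimal rounds. Gaussian suprema are used to control estimation error in \cite{wagenmaker,gopalan}. Mixing an exploratory point with a safe one appears in \cite{oplb,roful,colts}, and learning a better safe point appears in \cite{zuo}. Our rounding of observations combines the Bernoulli rounding of \cite{ag12} with random signs, in the spirit of \cite{djw}. The main new step is to maintain, at each accuracy level, a safe point that nearly solves the problem tightened at that level. Exploring around this point is what reduces the price of safety to $\phi$.

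Section~\ref{sec:prelim} collects standard tools, and Section~\ref{sec:problem} defines the problem. Section~\ref{sec:tight} introduces the sensitivity profile. The algorithm is described in Section~\ref{sec:alg} and analyzed in Section~\ref{sec:upper}. Section~\ref{sec:lower} proves the lower bound, and Section~\ref{sec:examples} evaluates the rate in several cases.

\section{Preliminaries}\label{sec:prelim}

We first fix notation and state the known results that the proofs use.

\textbf{Norms.} We write $\|x\|$ for the Euclidean norm, $\|x\|_\Sigma=\sqrt{x^\top\Sigma x}$, and $\|X\|_{L^p}=(\E|X|^p)^{1/p}$. Vector inequalities are entrywise, and a scalar added to a vector is added to each entry. The notation $\tO$ hides logarithmic factors.

\begin{lemma}[Optimization over a convex hull \cite{boyd,source}]\label{lem:hull}
Let $\calD$ be a finite union of nonempty compact sets $\calD^i=\{x:f_{ij}(x)\le0\ \forall j\}$, with each $f_{ij}$ convex. Then $z\in\Co(\calD)$ if and only if $z=\sum_ix_i$ for some $x_i$ and $\alpha_i\ge0$ with
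\[
\textstyle\sum_i\alpha_i=1,\qquad \alpha_if_{ij}(x_i/\alpha_i)\le0\quad\forall i,j,
\]
where the last condition means $x_i=0$ if $\alpha_i=0$. These constraints are convex. The distribution $\nu_z$ that puts mass $\alpha_i$ on $x_i/\alpha_i$ is supported on $\calD$ and has mean $z$.
\end{lemma}

\begin{lemma}[Gaussian inequalities {\cite[Chs.~1 and 4]{lt}}]\label{lem:gauss}
Let $g$ be a standard Gaussian vector, $u\ge0$, and $p\ge1$.
\begin{enumerate}
\item[(a)] If $f$ is $\sigma$-Lipschitz and $\Prob(f(g)\le h)\ge1/2$, then $\Prob(f(g)>h+\sigma u)\le\Prob(g_1>u)$.
\item[(b)] If $P$ is an orthogonal projection of rank at most $r$, then $\Prob(\|Pg\|>\sqrt r+\sqrt{2u})\le e^{-u}$.
\item[(c)] If $F$ is a seminorm, the $a_i$ are fixed vectors, and the $X_i$ are independent symmetric variables with $\|\max_i|X_i|\|_{L^p}\le b$, then
\[
\textstyle\|F(\sum_iX_ia_i)\|_{L^p}\le b\sqrt{\pi/2}\,\|F(\sum_ig_ia_i)\|_{L^p}.
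\]
\end{enumerate}
\end{lemma}

Part (c) is the contraction principle, applied conditionally on the $|X_i|$, followed by the comparison of random signs with Gaussians. We also use that an $R$-sub-Gaussian variable satisfies
\begin{equation}\label{eq:moment}
\|X\|_{L^p}\le R\sqrt p\qquad(p\ge2).
\end{equation}
This follows from $|u|^p\le(p/e)^p(e^u+e^{-u})$ with $u=X\sqrt p/R$.

\begin{lemma}[Elliptical potential {\cite[Lemma~11]{ayps}}]\label{lem:potential}
If $\|x_i\|\le L$ and $\Sigma_i=S^{-2}I+\sum_{j<i}x_jx_j^\top$, then
\[
\sum_{i=1}^T\min\{1,\|x_i\|_{\Sigma_i^{-1}}^2\}\le2d\log(1+TL^2S^2/d).
\]
\end{lemma}

\section{Problem Formulation}\label{sec:problem}

\textbf{Initial setup.} The unknown parameters are $\theta_*\in\reals^d$ and $\Gamma_*\in\reals^{m\times d}$. There are $T\ge2$ rounds. Round $t$ reveals a decision set $\calD_t$ of the form in Lemma~\ref{lem:hull}, with at most $n$ pieces, each of affine dimension at most $k$. We set
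\[
\kappa=\min\{d,\ k+1+\log n\}.
\]
The agent chooses a distribution $\pi_t$ on $\calD_t$, draws $x_t\sim\pi_t$, and observes the reward and the $m$ costs,
\[
y_t=\bar y(x_t)+\eta_t,\qquad \bar y(x)=(\theta_*^\top x,\Gamma_*x)\in\reals^{m+1}.
\]

\textbf{Objective.} Let $\bar x_t$ be the mean of $\pi_t$. The policy $\pi_t$ is \emph{safe} if $\Gamma_*\bar x_t\le\tau$, where $\tau\in\reals^m$ is known. Let $v_t(0)$ be the largest expected reward of a safe policy in round $t$. The agent must keep all of its policies safe while minimizing
\[
\calR_T=\sum_{t=1}^T\big(v_t(0)-\theta_*^\top\bar x_t\big).
\]

\textbf{Assumptions.} We use the assumptions of \cite{source}, without the rank condition on $\Gamma_*$ and without requiring the safe action to have zero cost.

\begin{assumption}
Given the past and $x_t$, each entry of $\eta_t$ has mean zero and is $R$-sub-Gaussian. The past includes the random draws already made by the agent.
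\end{assumption}

\begin{assumption}
The vector $\theta_*$ and the rows of $\Gamma_*$ have norm at most $S$, and all actions have norm at most $L$.
\end{assumption}

\begin{assumption}\label{ass:bounded}
Every action $x$ satisfies $\bar y(x)\in[0,1]^{m+1}$.
\end{assumption}

\begin{assumption}
A known action $x_0$ belongs to every $\calD_t$ and satisfies $\Gamma_*x_0\le\tau-\gamma$ for a known $\gamma\in(0,1]$.
\end{assumption}

\textbf{Summary.} The agent knows $T,\tau,R,S,L,x_0$ and $\gamma$. As in \cite{source}, the sets $\calD_1,\dots,\calD_T$ are part of the problem data: they are arbitrary and revealed one at a time, but they do not react to the run. Sets that do react are treated in Proposition~\ref{prop:variants}. The noise need not be independent across rounds. We assume that convex programs are solved exactly, with a fixed measurable rule for ties.

\section{Main Results}

\subsection{The optimal policy under tightened constraints}\label{sec:tight}

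The \emph{Slater margin} $\rho$ is the largest number in $[\gamma,1]$ such that every $\Co(\calD_t)$ contains a point $z$ with $\Gamma_*z\le\tau-\rho$. For $s\in[0,\rho]$, define
\begin{equation}\label{eq:tight}
\begin{split}
v_t(s)=\max_z\quad&\theta_*^\top z\\
\mathrm{s.t.}\quad&\Gamma_*z\le\tau-s,\quad z\in\Co(\calD_t),
\end{split}
\end{equation}
and let $z_t(s)$ be a maximizer. A \emph{profile} is a convex nondecreasing function $\phi:[0,\rho]\to[0,1]$ with $\phi(0)=0$. An instance \emph{has profile} $\phi$ if
\[
v_t(0)-v_t(s)\le\phi(s)\qquad\forall t\in[T],\ s\in[0,\rho].
\]
Our bounds are expressed through
\begin{equation}\label{eq:psi}
\begin{split}
\psi(s)&=\begin{cases}\min\{1,s+\phi(s)\},&s<\sqrt{\gamma\rho},\\1,&s\ge\sqrt{\gamma\rho},\end{cases}\\
\Phi(N)&=\sum_{t=1}^T\psi\big(\sqrt{N/t}\big).
\end{split}
\end{equation}

\begin{lemma}\label{lem:profile}
The function $\max_t(v_t(0)-v_t(s))$ is a profile, and it is at most $s/\rho$. For every profile, $N\ge1$ and integer $C\ge1$, we have $\Phi(CN)\le2C\,\Phi(N)$.
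\end{lemma}
\begin{proof}
Each $v_t$ is nonincreasing with values in $[0,1]$. Mixing solutions of \eqref{eq:tight} shows that it is concave. Hence the maximum is a profile, and convexity bounds every profile by $s/\rho$.

In $\Phi(CN)$, each term with $t<C$ is at most $1=\psi(\sqrt N)\le\Phi(N)$. Since $\psi$ is nondecreasing, each other term is at most $\psi(\sqrt{N/\lfloor t/C\rfloor})$, and each value of $\lfloor t/C\rfloor$ occurs at most $C$ times.
\end{proof}

\subsection{A computationally tractable algorithm}\label{sec:alg}

For a confidence level $\delta\in(0,1)$, set $s_\ell=2^{-\ell}$ and
\begin{align*}
p&=\lceil\log((m+5)T^2/\delta)\rceil,&\Lambda&=\lceil\log_4T\rceil,\\
B&=e\sqrt{p(m+1)}\,(1+R\sqrt p),&\beta&=100B\sqrt p.
\end{align*}

\textbf{Rounding.} Let $\clip$ be the projection of $\reals$ onto $[-1,1]$. After observing $y_t$, the agent draws $\xi_t$ uniformly from $\{\pm1\}^{m+1}$ and sets
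\begin{equation}\label{eq:round}
\tilde y_t=\pm B\xi_t\ \text{ with probability }\ \frac{1\pm\clip(\xi_t^\top y_t/B)}2.
\end{equation}
Only $\tilde y_t$ is used afterwards. This step will remove the dependence between noise terms.

\textbf{Layers.} Each layer $\ell\in\{0,\dots,\Lambda-1\}$ keeps a set $\Psi_\ell$ of past rounds, initially empty, together with
\begin{equation}\label{eq:est}
\begin{split}
\Sigma_\ell&=S^{-2}I+\textstyle\sum_{i\in\Psi_\ell}x_ix_i^\top,\\
\big[\hth_\ell\ \ \hG_\ell^\top\big]&=\Sigma_\ell^{-1}\textstyle\sum_{i\in\Psi_\ell}x_i\tilde y_i^\top.
\end{split}
\end{equation}
A round visits the layers in order. It enters layer $\ell$ with a convex set $K_\ell$ of candidates, an \emph{anchor} $a_\ell$, and a weight $q_\ell\le1/2$. We suppress their dependence on $t$. The initial values are $K_0=\Co(\calD_t)$, $a_0=x_0$ and $q_0=\gamma/2$, and $\nu_{x_0}$ is the point mass at $x_0$.

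\textbf{Test.} The agent draws $2p$ independent \emph{probes} $g\sim\mathcal N(0,I)$ and checks, for each of them, whether
\begin{equation}\label{eq:test}
\max_{z\in K_\ell}|z^\top\Sigma_\ell^{-1/2}g|\le s_\ell/\beta.
\end{equation}
The maximum is taken to be zero if $K_\ell$ is empty.

\textbf{Exploration.} Suppose that a probe violates \eqref{eq:test}, with maximizer $z$. If all atoms $x$ of $\nu_z$ satisfy $\|x\|_{\Sigma_\ell^{-1}}\le1$, let $\nu=\nu_z$. Otherwise, choose an atom with $\|x\|_{\Sigma_\ell^{-1}}>1$, and let $\nu$ play this atom with probability $s_\ell$ and follow $\nu_{a_\ell}$ with probability $1-s_\ell$. The agent plays
\begin{equation}\label{eq:policy}
\pi_t=q_\ell\,\nu+(1-q_\ell)\,\nu_{a_\ell},
\end{equation}
adds $t$ to $\Psi_\ell$, and ends the round.

\textbf{Refinement.} If all probes satisfy \eqref{eq:test}, the agent solves
\begin{equation}\label{eq:anchor}
\begin{split}
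\mathop{\rm maximize}_{z\in K_\ell}\quad&\hth_\ell^\top z\\
\text{subject to}\quad&\hG_\ell z\le\tau-3s_\ell/4.
\end{split}
\end{equation}
If this problem is feasible, then $a_{\ell+1}$ is its solution, $q_{\ell+1}=1/2$, and $K_{\ell+1}$ consists of the points $z\in K_\ell$ with
\begin{align}
\hG_\ell z&\le\tau+s_\ell/4,\label{eq:costcut}\\
\hth_\ell^\top z&\ge\hth_\ell^\top a_{\ell+1}-s_\ell/2.\label{eq:rewardcut}
\end{align}
Otherwise, $a_{\ell+1}=x_0$, $q_{\ell+1}=\frac12\min\{1,\gamma/s_{\ell+1}\}$, and only \eqref{eq:costcut} is imposed. A round that passes every layer plays $\nu_{a_\Lambda}$ and is not stored. The \emph{level} $\ell_t$ of round $t$ is the layer in which it explores, or $\Lambda$ if there is none.

\begin{proposition}\label{prop:cost}
Each round requires at most $(4p+1)\Lambda$ convex programs. Each program maximizes a linear function over $\Co(\calD_t)$ subject to at most $(m+1)\Lambda$ linear inequalities.
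\end{proposition}
\begin{proof}
A layer solves two programs per probe and one for \eqref{eq:anchor}, and it adds at most $m+1$ inequalities. By Lemma~\ref{lem:hull}, these programs are convex and return the distributions needed in \eqref{eq:policy}.
\end{proof}

The number of programs is thus $O(\log T\log(mT/\delta))$, regardless of $d$. Algorithm~\ref{alg:main} lists the steps.

\begin{algorithm}[t]
\caption{Anchored layered elimination}\label{alg:main}
\begin{algorithmic}[1]
\Statex \textbf{Input:} $T,\delta,\tau,R,S,x_0,\gamma$
\For{$t=1$ \textbf{to} $T$}
\State $\ell\gets0$, $K_0\gets\Co(\calD_t)$, $a_0\gets x_0$, $q_0\gets\gamma/2$
\While{$\ell<\Lambda$ and $2p$ new probes satisfy \eqref{eq:test}}
\State Form $a_{\ell+1},q_{\ell+1},K_{\ell+1}$ using \eqref{eq:anchor}--\eqref{eq:rewardcut}
\State $\ell\gets\ell+1$
\EndWhile
\If{$\ell<\Lambda$}
\State Play \eqref{eq:policy} and round $y_t$ using \eqref{eq:round}
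\State Add $t$ to $\Psi_\ell$ and update \eqref{eq:est}
\Else
\State Play $\nu_{a_\Lambda}$
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Performance guarantees}\label{sec:upper}

Layered analyses normally require independent noise, because a later noise term could carry information from one layer to another. Rounding removes this obstacle. Call the sequence of probes, policies, actions and rounded observations the \emph{record}. The \emph{ideal run} is the run of Algorithm~\ref{alg:main}, with the same parameters, in which every $\eta_t$ is zero.

\begin{lemma}\label{lem:round}
The laws of the record in the actual and ideal runs are within total variation distance $Te^{-p}$. In the ideal run, each entry of $\E[\tilde y_t\mid x_t]-\bar y(x_t)$ has absolute value at most $Be^{-p}$.
\end{lemma}
\begin{proof}
Condition on the past and on $x_t$. Write $y=y_t$ and $\bar y=\bar y(x_t)$, and let $\xi$ be an independent uniform sign vector. Given $y$, the variable $\xi^\top y$ is $\|y\|$-sub-Gaussian. By \eqref{eq:moment} and the triangle inequality in $L^{p/2}$,
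\[
\textstyle\|\xi^\top y\|_{L^p}\le\sqrt p\,\big(\sum_j\|y_j\|_{L^p}^2\big)^{1/2}\le B/e,
\]
where $j$ runs over the entries. Since $|\clip(u)-u|\le|u|^p$,
\begin{equation}\label{eq:clip}
\E\big|\clip(\xi^\top y/B)-\xi^\top y/B\big|\le e^{-p}.
\end{equation}
The same bound holds with $\bar y$ in place of $y$. Because $\clip$ is odd, each sign vector $\omega$ satisfies
\[
\Prob(\tilde y_t=B\omega)=2^{-m-1}\big(1+\E\clip(\omega^\top y/B)\big).
\]
The ideal law is obtained by replacing $y$ with $\bar y$. Without clipping the two expressions would be equal, since $\E y=\bar y$. By \eqref{eq:clip}, the two laws are therefore within total variation distance $e^{-p}$. All other steps depend only on the record and on fresh randomness, so coupling the runs round by round proves the first claim.

The ideal mean is $B\,\E[\xi\clip(\xi^\top\bar y/B)]$. The second claim follows from \eqref{eq:clip} and $\E[\xi\xi^\top]=I$.
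\end{proof}

The next three lemmas concern the ideal run. Let $\mathcal E$ be the event that, whenever a round passes the test of a layer $\ell$, every $z\in K_\ell$ satisfies
\begin{equation}\label{eq:accurate}
|(\hth_\ell-\theta_*)^\top z|\le s_\ell/4,\quad\|(\hG_\ell-\Gamma_*)z\|_\infty\le s_\ell/4.
\end{equation}

\begin{lemma}\label{lem:accuracy}
We have $\Prob(\mathcal E)\ge1-(m+2)T\Lambda e^{-p}$.
\end{lemma}
\begin{proof}
Generate all randomness in advance and independently: the probes for every round and layer, a seed for drawing each $x_i$, and a rounding seed for every pair $(i,\ell)$. The last seed is used only if round $i$ is stored in layer $\ell$.

Fix $t$ and $\ell$. Let $\mathcal G$ be generated by all probes, all action seeds, and the rounding seeds of the layers below $\ell$. The test and the exploration policy of a layer use rounded observations from lower layers only. Moreover, a round that passes layer $\ell$ changes none of the layers $0,\dots,\ell$, and the decision sets are fixed. By induction on the round, $\mathcal G$ therefore determines the rounds and actions stored in layers $0,\dots,\ell$, and the observations stored below $\ell$. It also determines whether round $t$ reaches layer $\ell$, and with which set $K_\ell$. Given $\mathcal G$, the observations stored in layer $\ell$ are independent, and each has the ideal law for its action.

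Suppose that round $t$ reaches layer $\ell$ with $K_\ell\ne\emptyset$. Write $\Sigma=\Sigma_\ell$, $h=s_\ell/\beta$, and
\[
F(u)=\max_{z\in K_\ell}|z^\top u|,\qquad\sigma=\max_{z\in K_\ell}\|z\|_{\Sigma^{-1}}.
\]
Consider the following condition on $(K_\ell,\Sigma)$, in which $g$ is a new standard Gaussian vector:
\begin{equation}\label{eq:median}
\Prob_g\big(F(\Sigma^{-1/2}g)\le h\big)\ge1/2.
\end{equation}
The current probes are independent of $(K_\ell,\Sigma)$. Hence the probability that \eqref{eq:median} fails and the test passes is at most $2^{-2p}\le e^{-p}$.

Now condition on $\mathcal G$ and suppose that \eqref{eq:median} holds. Considering a point $z$ that attains $\sigma$ gives $\Prob(\sigma|g_1|\le h)\ge1/2$, so $\sigma\le2h$. The function $g\mapsto F(\Sigma^{-1/2}g)$ is $\sigma$-Lipschitz. Lemma~\ref{lem:gauss}(a) and \eqref{eq:moment} yield
\begin{equation}\label{eq:gmoment}
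\|F(\Sigma^{-1/2}g)\|_{L^p}\le h+\sigma\sqrt p\le3h\sqrt p.
\end{equation}
Let $\vartheta$ be $\theta_*$ or a row of $\Gamma_*$. Write the corresponding entry of $\tilde y_i$ as $\vartheta^\top x_i+b_i+\epsilon_i$, where the $\epsilon_i$ are independent and centered and $|b_i|\le Be^{-p}$. With sums over $i\in\Psi_\ell$,
\[
\textstyle\widehat\vartheta-\vartheta=\Sigma^{-1}\sum_ix_i\epsilon_i+\Sigma^{-1}\sum_ix_ib_i-S^{-2}\Sigma^{-1}\vartheta.
\]
By the Cauchy--Schwarz inequality, the value of $F$ on the second term is at most $\sigma\sqrt TBe^{-p}\le\sigma B$. Its value on the third term is at most $\sigma$. Together they contribute at most $4Bh$.

For the first term, let $\epsilon_i'$ be independent copies of the $\epsilon_i$. By Jensen's inequality, replacing $\epsilon_i$ with $\epsilon_i-\epsilon_i'$ does not decrease the $L^p$ norm of $F$. These differences are symmetric and bounded by $2B$, so Lemma~\ref{lem:gauss}(c) applies. The resulting Gaussian vector $\Sigma^{-1}\sum_ix_ig_i$ has covariance at most $\Sigma^{-1}$. Adding an independent Gaussian vector to reach this covariance, and using Jensen's inequality and \eqref{eq:gmoment}, we get
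\[
\textstyle\|F(\Sigma^{-1}\sum_ix_i\epsilon_i)\|_{L^p}\le3\sqrt{2\pi}\,Bh\sqrt p.
\]
Since $3e\sqrt{2\pi}<21$, Markov's inequality shows that
\[
F(\widehat\vartheta-\vartheta)\le25Bh\sqrt p=s_\ell/4
\]
with probability at least $1-e^{-p}$. A union bound over the $m+1$ parameters and over $t$ and $\ell$ finishes the proof.
\end{proof}

The following lemma is the core of the argument. The candidates retain the solutions of a whole range of tightened problems, and these solutions supply the anchors of later layers.

\begin{lemma}\label{lem:invariant}
On $\mathcal E$, the following hold for all $t$ and $\ell\le\ell_t$.
\begin{enumerate}
\item[(a)] $z_t(s)\in K_\ell$ for all $0\le s\le\min\{s_\ell,\rho\}$.
\item[(b)] $\Gamma_*z\le\tau+s_\ell$ on $K_\ell$, and $\Gamma_*a_\ell\le\tau-2q_\ell s_\ell$.
\item[(c)] If $2s_\ell\le\rho$, then $q_\ell=1/2$, $\theta_*^\top a_\ell\ge v_t(2s_\ell)-s_\ell$, and $\theta_*^\top z\ge v_t(2s_\ell)-2s_\ell$ on $K_\ell$.
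\end{enumerate}
Consequently, $\pi_t$ is safe, and if $2s_{\ell_t}\le\rho$ then
\begin{equation}\label{eq:level}
\theta_*^\top\bar x_t\ge v_t(2s_{\ell_t})-2s_{\ell_t}.
\end{equation}
\end{lemma}
\begin{proof}
For $\ell=0$, (a) and (b) follow from the assumptions, and (c) is vacuous. Suppose that the claims hold for $\ell<\ell_t$, and put $\varepsilon=s_\ell/4$, so that $s_{\ell+1}=2\varepsilon$. By \eqref{eq:accurate}, the cut \eqref{eq:costcut} retains every point in (a), and all retained points satisfy $\Gamma_*z\le\tau+2\varepsilon$. If $s_\ell\le\rho$, then $z_t(s_\ell)$ is feasible for \eqref{eq:anchor}. Thus, if \eqref{eq:anchor} is infeasible, (a) and (b) hold for $\ell+1$ and (c) is vacuous.

Suppose that \eqref{eq:anchor} has the solution $a$. Then $\Gamma_*a\le\tau-2\varepsilon$, which completes (b). For $s\le\min\{2\varepsilon,\rho\}$, the point $a$ is feasible for \eqref{eq:tight}. Hence
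\[
\hth_\ell^\top z_t(s)\ge v_t(s)-\varepsilon\ge\theta_*^\top a-\varepsilon\ge\hth_\ell^\top a-2\varepsilon,
\]
so $z_t(s)$ satisfies \eqref{eq:rewardcut}. This proves (a). If $s_\ell\le\rho$, the optimality of $a$ gives $\hth_\ell^\top a\ge v_t(s_\ell)-\varepsilon$. Therefore $\theta_*^\top a\ge v_t(s_\ell)-2\varepsilon$, and \eqref{eq:rewardcut} gives $\theta_*^\top z\ge v_t(s_\ell)-4\varepsilon$ on $K_{\ell+1}$. This proves (c).

If $\ell_t=\Lambda$, the last assertions follow directly from (b) and (c). Otherwise, let $\ell=\ell_t$ and let $\bar z$ be the mean of $\nu$ in \eqref{eq:policy}. Either $\bar z\in K_\ell$, or $\bar z=s_\ell x+(1-s_\ell)a_\ell$ for an action $x$. In the second case, Assumption~\ref{ass:bounded} shows that the reward and costs of $\bar z$ are within $s_\ell$ of those of $a_\ell$. In both cases, $\bar z$ satisfies the bounds stated for points of $K_\ell$ in (b) and (c). This gives \eqref{eq:level}. Since $q_\ell\le1/2$, it also gives
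\[
\Gamma_*\bar x_t\le\tau+q_\ell s_\ell-2(1-q_\ell)q_\ell s_\ell\le\tau.\qedhere
\]
\end{proof}

It remains to bound how often each layer explores. Define
\begin{equation}\label{eq:H}
\begin{split}
W&=4d\log(1+TL^2S^2/d)+2p,\\
A&=3\beta^2(\kappa+2p)W,\qquad H=27A.
\end{split}
\end{equation}

\begin{lemma}\label{lem:count}
Let $q_{t,\ell}$ be the value of $q_\ell$ in round $t$. With probability at least $1-2T\Lambda e^{-p}$, the final sets $\Psi_\ell$ satisfy
\[
\textstyle\sum_{t\in\Psi_\ell}q_{t,\ell}\le A/s_\ell^2\qquad\forall\ell<\Lambda.
\]
\end{lemma}
\begin{proof}
Fix a probe $g$ of round $t$ and layer $\ell$. The image of a piece of $\calD_t$ under $\Sigma_\ell^{-1/2}$ spans a subspace of dimension at most $k+1$, which is independent of $g$. Apply Lemma~\ref{lem:gauss}(b) to each of these subspaces with $u=2p+\log n$. If $\kappa=d$, apply it instead to $\reals^d$ with $u=2p$. Since $(\sqrt r+\sqrt{2u})^2\le3(r+u)$, with probability at least $1-e^{-2p}$,
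\begin{equation}\label{eq:width}
(x^\top\Sigma_\ell^{-1/2}g)^2\le3(\kappa+2p)\|x\|_{\Sigma_\ell^{-1}}^2\quad\forall x\in\calD_t.
\end{equation}
As $2pe^{-2p}\le e^{-p}$, this holds for all probes with probability at least $1-T\Lambda e^{-p}$.

On that event, every exploration distribution $\nu$ of layer $\ell$ satisfies
\begin{equation}\label{eq:info}
\E_{x\sim\nu}\min\{1,\|x\|_{\Sigma_\ell^{-1}}^2\}\ge\frac{s_\ell^2}{3\beta^2(\kappa+2p)}.
\end{equation}
Indeed, if no atom of $\nu_z$ has $\Sigma_\ell^{-1}$-norm above one, this follows from \eqref{eq:width}, Jensen's inequality, and the violation of \eqref{eq:test}. Otherwise, the left side is at least $s_\ell$.

Fix $\ell$. Let $X_t=\ind\{\ell_t=\ell\}\min\{1,\|x_t\|_{\Sigma_\ell^{-1}}^2\}$, with $\Sigma_\ell$ taken before the update. Let $\bar X_t$ be its conditional mean just before $x_t$ is drawn. Since $X_t\in[0,1]$, the conditional mean of $e^{-X_t}$ is at most $e^{-\bar X_t/2}$. Thus $\exp\sum_t(\bar X_t/2-X_t)$ has mean at most one. By Markov's inequality and Lemma~\ref{lem:potential}, with probability at least $1-e^{-p}$,
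\[
\textstyle\sum_t\bar X_t\le2\sum_tX_t+2p\le W.
\]
For $t\in\Psi_\ell$, the quantity $\bar X_t$ is at least $q_{t,\ell}$ times the right side of \eqref{eq:info}. A union bound over $\ell$ proves the claim.
\end{proof}

\begin{theorem}[Regret bound]\label{thm:upper}
Under the assumptions of Section~\ref{sec:problem}, let $H=\tO(m(1+R)^2d\kappa)$ be given by \eqref{eq:H}. With probability at least $1-\delta$, Algorithm~\ref{alg:main} has all of the following properties.
\begin{enumerate}
\item[(a)] Every policy $\pi_t$ is safe.
\item[(b)] For every $s\in(0,\sqrt{\gamma\rho}]$, fewer than $H/s^2$ rounds have $\theta_*^\top\bar x_t<v_t(s)-s$.
\item[(c)] If the instance has profile $\phi$, then $\calR_T\le\Phi(H)$. In particular, every instance satisfies
\begin{equation}\label{eq:worst}
\calR_T\le4\sqrt{HT/(\gamma\rho)}\le4\sqrt{HT}/\gamma.
\end{equation}
\end{enumerate}
\end{theorem}
\begin{proof}
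The three properties depend only on the record. The failure probabilities in Lemmas~\ref{lem:round}, \ref{lem:accuracy} and \ref{lem:count} sum to at most $(m+5)T\Lambda e^{-p}\le\delta$. It therefore suffices to consider the ideal run on the events of Lemmas~\ref{lem:accuracy} and \ref{lem:count}. Part (a) is in Lemma~\ref{lem:invariant}.

For (b), first suppose that $s<2s_\Lambda$. Then $T<4/s^2\le H/s^2$, and there is nothing to prove. Otherwise, \eqref{eq:level} and the monotonicity of $v_t$ show that every round counted in (b) belongs to some $\Psi_\ell$ with $s_\ell>s/2$. There are two kinds of such layers.

If $2s_\ell\le\rho$, then $q_{t,\ell}=1/2$, so $|\Psi_\ell|\le2A/s_\ell^2$. Summing the geometric series, these layers contain fewer than $11A/s^2$ rounds. If $2s_\ell>\rho\ge\gamma$, then $q_{t,\ell}\ge\gamma/(4s_\ell)$, so $|\Psi_\ell|\le4A/(\gamma s_\ell)$. These layers contain at most $16A/(\gamma\rho)\le16A/s^2$ rounds. This proves (b).

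For (c), note that the regret of a single round is at most one. By (b), for every $s>0$, fewer than $H/s^2$ rounds have regret above $\psi(s)$. The $j$th largest single-round regret is therefore at most $\psi(\sqrt{H/j})$, and summing gives $\calR_T\le\Phi(H)$. Finally, every instance has profile $s/\rho$ by Lemma~\ref{lem:profile}. For this profile $\psi(s)\le2s/\sqrt{\gamma\rho}$, which yields \eqref{eq:worst}.
\end{proof}

The analysis also covers two changes to the model.

\begin{proposition}\label{prop:variants}
Suppose that the agent stores $y_t$ instead of $\tilde y_t$. Theorem~\ref{thm:upper} holds, with $H$ given by \eqref{eq:H}, in each of the following cases.
\begin{enumerate}
\item[(a)] The conditional law of $\eta_t$ depends only on $t$ and $x_t$, and $B=e(1+R\sqrt p)$. Then $H=\tO((1+R)^2d\kappa)$, which is polylogarithmic in $m$.
\item[(b)] The set $\calD_t$ may depend on all previous rounds, and $\beta=8(1+R\sqrt W)$. Then $H=\tO((1+R)^2d^2\kappa)$, and $\rho$ and $\phi$ refer to the realized sets.
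\end{enumerate}
\end{proposition}
\begin{proof}
We work with the actual run, so Lemma~\ref{lem:round} is not needed. Only the proof of Lemma~\ref{lem:accuracy} changes.

In (a), use the rounding seeds to generate the noise. Then $b_i=0$, and \eqref{eq:moment} gives
\[
\|\max_i|\epsilon_i-\epsilon_i'|\|_{L^p}\le2T^{1/p}R\sqrt p\le2B,
\]
which is the bound required in Lemma~\ref{lem:gauss}(c).

In (b), apply \cite[Theorem~2]{ayps} to the regressors $x_t\ind\{\ell_t=\ell\}$. For each layer and parameter, it states that with probability at least $1-e^{-p}$, at all times,
\[
\|\widehat\vartheta-\vartheta\|_{\Sigma_\ell}\le1+R\sqrt{\log\det(S^2\Sigma_\ell)+2p}\le\beta/8.
\]
As before, the probability that a given test passes while $\sigma>2s_\ell/\beta$ is at most $e^{-p}$. The Cauchy--Schwarz inequality now gives \eqref{eq:accurate}.
\end{proof}

For reacting sets we thus retain the dependence on $\phi$, and the worst case has the same order as in \cite{source}. Some loss in $d$ is known to be necessary for such sets in the unconstrained problem \cite{jin}.

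\subsection{A matching lower bound}\label{sec:lower}

Fix $d\ge3$, $1\le k\le d-2$, $0<\gamma\le\rho\le1/8$, and any profile $\phi$. Let $\mathcal I$ be the class of instances with $m=1$, $\tau=\rho$, independent standard Gaussian noise, $L=2$, $S=\sqrt d$, margins $\gamma$ and $\rho$, and profile $\phi$, whose decision sets have at most three pieces of dimension at most $k$. The proof below builds on the standard hypercube and block constructions \cite{ls,chu}.

\begin{theorem}[Lower bound]\label{thm:lower}
Suppose that, on every instance in $\mathcal I$, an algorithm has probability at least $11/12$ of both keeping all policies safe and achieving $\calR_T\le G$. Then
\[
G\ge\frac{\Phi(dk)}{25000\,(1+\log T)}.
\]
\end{theorem}
\begin{proof}
Set aside the first two coordinates, and form $b=\lfloor(d-2)/k\rfloor$ disjoint blocks of $k$ other coordinates. Then $bk\ge d/6$. Let $\chi$ have independent uniform signs on the blocks and zeros elsewhere. Take $x_0=(\rho-\gamma)e_2$.

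For a phase length $N$ chosen below, divide the first $T'=\min\{T,bN\}$ rounds into phases of length $N$, the last possibly shorter. The decision set of phase $j$ contains $x_0$ and a cube $\{w+u/k\}$, where $w$ is a fixed center and $u$ ranges over $[-1,1]^k$ in block $j$. After round $T'$, the decision set is $\{x_0,0\}$.

Let $\alpha_t$ be the mass that $\pi_t$ puts on the cube, and let $u_t$ be the conditional mean of $u$ there, with $u_t=0$ if $\alpha_t=0$. Set
\[
\Delta_t=1+\chi^\top u_t/k\in[0,2].
\]
We use three families of instances. In each, $\chi$ enters either the reward or the cost parameter, through a term $\pm4s\chi$ with $s\le\rho$. In each, the regret $r_t$ of every round is nonnegative. If $\calS$ is the success event in the theorem, it follows that
\begin{equation}\label{eq:G}
\textstyle G\ge\sum_{t\le T'}\E[r_t\ind_\calS],
\end{equation}
where the expectation includes $\chi$.

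\emph{An information bound.} Stop the run at a stopping time in phase $j$, after a policy is chosen and before its action is drawn. Let $U\in[-1,1]^k$, supported on block $j$, be a function of the stopped history. Suppose that for every $\chi$, the expected number of plays of this phase's cube before stopping is at most $k^2/(256s^2)$. We claim that
\begin{equation}\label{eq:assouad}
\E[\chi^\top U/k]\ge-1/4.
\end{equation}
Flipping one sign $\chi_i$ of the block changes the mean of one signal by at most $8s/k$, and only on those plays. By the chain rule, the relative entropy between the two stopped histories is at most $(32s^2/k^2)\cdot k^2/(256s^2)=1/8$. By Pinsker's inequality, their total variation distance is at most $1/4$. Thus $\E[\chi_iU_i]\ge-1/4$, and averaging over $i$ gives \eqref{eq:assouad}.

In particular, if $N=\lceil k^2/(256s^2)\rceil$, then every $t\le T'$ satisfies $\E\Delta_t\ge3/4$, and so
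\begin{equation}\label{eq:Delta}
\E[\Delta_t\ind_\calS]\ge3/4-2/12\ge1/2.
\end{equation}
The first two families use this $N$, with any $s\in(0,\rho]$.

\emph{Unknown rewards.} Take $\theta_*=e_1-4s\chi$, $\Gamma_*=e_2^\top$ and $w=(1-4s)e_1$. The cube has zero cost, its rewards lie in $[1-8s,1]$, and $u=-\chi$ has reward one. Tightening costs nothing, so these instances belong to $\mathcal I$. We have $r_t=1-\alpha_t+4s\alpha_t\Delta_t\ge4s\Delta_t$. By \eqref{eq:G} and \eqref{eq:Delta}, $G\ge2sT'$.

\emph{Unknown costs.} Take $\theta_*=e_1$, $\Gamma_*=(e_2+4s\chi)^\top$ and $w=e_1+(\rho+3s)e_2$. The cube has reward one, and its costs lie in $[\rho-s,8\rho]$. Let $\lambda=\phi(s)/s$. Convexity gives $\lambda s'\le\phi(s')\le1$ for $s'\in[s,\rho]$. In every phase, add the action $(1-\lambda\rho)e_1$, which has zero cost.

The point $u=-\chi$ has slack $s$, so $v_t(s')=1$ for $s'\le s$. For $s'\in[s,\rho]$, mixing this point with weight $s'/\rho$ on the added action shows that $1-v_t(s')\le\lambda s'\le\phi(s')$. These instances therefore belong to $\mathcal I$.

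The conditional mean cost on the cube is $c=\rho-s+4s\Delta_t$. Safety requires $\alpha_tc\le\rho$, and hence
\[
8\rho(1-\alpha_t)\ge(1-\alpha_t)c\ge c-\rho=s(4\Delta_t-1).
\]
On $\calS$, we obtain $r_t\ge(1-\alpha_t)\lambda\rho\ge\phi(s)(4\Delta_t-1)/8$. By \eqref{eq:G} and \eqref{eq:Delta}, $G\ge\phi(s)T'/8$.

\emph{Initial exploration.} Take the previous family with $s=\rho$, remove the added action, and let $N=\lceil k^2/(256\gamma\rho)\rceil$. The point $u=-\chi$ has zero cost and reward one, so these instances also belong to $\mathcal I$. Safety now reads
\[
\alpha_t\rho(4\Delta_t-1)\le(1-\alpha_t)\gamma.
\]
Thus a safe policy with $\alpha_t>\bar\alpha:=\gamma/(\gamma+\rho)$ must have $\Delta_t<1/2$.

Fix a phase, and let $\mathcal A$ be the event that $\alpha_t>\bar\alpha$ in one of its rounds. Stop at the first such round and put $U=u_t$. If there is none, stop at the last round of the phase and put $U=0$. The expected number of earlier plays of the cube is at most $(N-1)\bar\alpha\le k^2/(256\rho^2)$. By \eqref{eq:assouad},
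\[
-\tfrac14\le-\tfrac12\Prob(\mathcal A\cap\calS)+\tfrac1{12}.
\]
Hence $\Prob(\mathcal A\cap\calS)\le2/3$ and $\Prob(\mathcal A^c\cap\calS)\ge1/4$. On $\mathcal A^c$, every round of the phase has regret at least $1-\bar\alpha\ge1/2$. By \eqref{eq:G}, $G\ge T'/8$.

\emph{Conclusion.} Use the first two families when $s<\sqrt{\gamma\rho}$ and the third otherwise. Since $bk\ge d/6$, every $s>0$ satisfies
\[
G\ge\frac{\psi(s)}{16}\cdot\frac{\min\{T,dk/s^2\}}{1536}.
\]
Taking $s=\sqrt{dk/t}$ gives $\psi(\sqrt{dk/t})\le25000\,G/t$ for all $t\le T$. Summing over $t$ proves the theorem.
\end{proof}

On $\mathcal I$ we have $\kappa\le4k$, so $H=\tO(dk)$. Lemma~\ref{lem:profile} then gives $\Phi(H)=\tO(\Phi(dk))$. Theorems~\ref{thm:upper} and \ref{thm:lower} therefore match up to logarithmic factors, for every profile and every horizon. The proof is unchanged if each cube is replaced by its $2^k$ vertices, so the term $\log n$ in $\kappa$ is also necessary.

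\section{Examples}\label{sec:examples}

We evaluate the bound in three cases, with $m$ and $R$ held constant. The comparisons concern rates. We have not optimized the constants or logarithmic factors in $H$, which are larger than those in \cite{source}.

\subsection{Arbitrary sensitivity}

Since $\kappa\le d$, inequality \eqref{eq:worst} gives $\tO(d\sqrt T/\gamma)$ for every instance. This improves Theorem~3 of \cite{source} by $\sqrt d$, up to logarithmic factors. If the decision sets consist of polynomially many points or segments, the bound becomes $\tO(\sqrt{dT}/\gamma)$. This is smaller than the bound of \cite{source} by a factor $d$, and smaller than that of OPLB by $\sqrt d$.

\subsection{Inexpensive constraints}

Suppose that $\phi(s)\le\lambda s$ on $[0,\bar s]$, where $\bar s\le\sqrt{\gamma\rho}$. Bounding the terms of $\Phi(H)$ with $t\le H/\bar s^2$ by one gives
\[
\calR_T\le2(1+\lambda)\sqrt{HT}+H/\bar s^2.
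\]
If each round has an optimal policy with slack $\bar s$, one may take $\lambda=0$. If the pieces are polytopes, the functions $v_t$ are piecewise linear, and for small enough $\bar s$ one may take $\lambda$ to be the largest $\ell_1$ norm of an optimal Lagrange multiplier of the cost constraints. The agent needs neither $\lambda$ nor $\bar s$. For example, when $\lambda=O(1)$ and $\bar s=\gamma=\rho=T^{-1/4}$, our bound grows as $\sqrt T$. Every bound of the form $\sqrt T/\gamma$ or $\sqrt T/\rho$ then grows as $T^{3/4}$.

\subsection{Curved value functions}

Let $\gamma=\rho\le1/8$ and $\phi(s)=(s/\gamma)^a$ for a fixed $a\in[1,2)$. Then $\psi(s)=\min\{1,s+(s/\gamma)^a\}$. For $T\ge dk/\gamma^2$, Theorems~\ref{thm:upper} and \ref{thm:lower} show that the minimax regret on $\mathcal I$ is, up to logarithmic factors,
\[
\sqrt{dkT}+\big(dk/\gamma^2\big)^{a/2}\,T^{1-a/2}.
\]
At $a=1$, the second term is the familiar $\sqrt{dkT}/\gamma$. As $a$ approaches $2$, it approaches the horizon-free cost $dk/\gamma^2$.

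\end{document}
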